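# Lower bounds of 2 and 5/3 on linear programming relaxations of the Euclidean *k*-means problem with penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-means problem with penalties, at most $k$ centers are chosen, and every client in $\mathbb R^\ell$ pays either its squared distance to the nearest center or its penalty. We study how far primal-dual and rounding algorithms can go when $\ell$ is unrestricted. We prove that the standard linear program has integrality gap at least $2$ when the centers come from a given set, and at least $5/3$ when they may lie anywhere. Both bounds hold without penalties and for the Lagrangian relaxation, and they are stable under a small fraction of extra centers. For weighted clients, they extend to every linear relaxation of quasi-polynomial size whose constraints depend only on $k$ and on the numbers of clients and facilities. Both constants are exact for half-integral solutions whose assignment graph is a union of perfect matchings. No complexity assumption is used.

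**Keywords:** $k$-means problem with penalties; linear program; integrality gap; primal-dual algorithm; extended formulation

## 1. Introduction

The $k$-means problem is a basic model of clustering. Given $n$ clients in $\mathbb R^\ell$, it asks for $k$ centers that minimize the total squared distance from the clients to their nearest centers. In the *discrete* version the centers come from a given set of facilities, and in the *continuous* version they are arbitrary. In the problem with penalties, a client may be left unserved at a given price.

Most progress on approximating these problems rests on one linear program. Ahmadian et al. (2017) used its Lagrangian relaxation to obtain the ratio $6.357+\varepsilon$. Ren et al. (2022) reached the same ratio with penalties, in quasi-polynomial time. Without penalties, the ratio was then lowered to about $6.13$ (Grandoni et al., 2022), $5.912$ (Cohen-Addad et al., 2022a), $4+\varepsilon$ (Charikar et al., 2026; Byrka et al., 2026) and $3+\ln2+\varepsilon$ (Anand et al., 2026). It is natural to ask where this line of work must stop.

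The known lower bounds are small. For the continuous problem, Grandoni et al. (2022) gave an integrality gap of $(16+\sqrt5)/15\approx1.2157$. For the discrete problem, the classical star example (Jain et al., 2002) has a gap close to $2$. However, one extra center removes that gap, so it does not obstruct Lagrangian algorithms. Cohen-Addad et al. (2022b) gave a gap of $1.192$ that survives $\Omega(k)$ extra centers, even for a semidefinite relaxation.

Under their Johnson Coverage Hypothesis, Cohen-Addad et al. (2022b) also proved hardness factors of $1+2/e\approx1.736$ for the discrete problem and $1+1/e\approx1.368$ for the continuous problem. For metric $k$-median, the analogous coverage bound was recently announced to be attainable (OpenAI, 2026).

The main contribution of this paper is that linear programming, in the sense below, cannot certify these coverage bounds for Euclidean $k$-means.

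- The standard program and its Lagrangian relaxation have gaps at least $2$ in the discrete case and $5/3$ in the continuous case (Theorem 1).
- For weighted clients, the same bounds hold for all relaxations of quasi-polynomial size whose constraints do not depend on the distances or weights (Theorem 2). This includes polylogarithmically many Sherali–Adams rounds.
- Both constants are exact for half-integral solutions that decompose into perfect matchings (Theorem 3). We do not prove a matching upper bound for general fractional solutions.

Our clients are the midpoints of the edges of a graph. The graph has no cut much larger than a random one, yet it is embedded in Euclidean space locally like a tree with orthogonal edges. The constant $5/3$ comes from a sharp bound on what one freely placed center can do for such a tree.

Several ingredients come from earlier work. Edges were used as clients by Awasthi et al. (2015). Reed–Muller codes were used to shorten the hypercube by Barak et al. (2015). Our subsampling argument follows the partition method of Goldreich et al. (1998), and our reduction between linear programs is of the kind studied by Braun et al. (2015).

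### 1.1 Organizations

Section 2 defines the relaxations and states the results we cite. Section 3 constructs the embedded graph and bounds the cost of every center set. Section 4 proves the three theorems. Section 5 discusses what remains open.

## 2. Preliminaries

Write $c(j,i)=\|j-i\|^2$, $c(j,\mathrm{CS})=\min_{i\in \mathrm{CS}}c(j,i)$ and $[a]^+=\max\{a,0\}$.

**Definition 1.** *(The $k$-means problem with penalties) An instance consists of a multiset $\mathcal D$ of $n$ clients and a multiset $\mathcal F$ of $m$ facilities in $\mathbb R^\ell$, weights $w_j\ge0$, penalties $p_j\in[0,\infty]$, and an integer $k$. The goal is to minimize*
$$\operatorname{cost}(\mathrm{CS})=\sum_{j\in\mathcal D}w_j\min\{p_j,c(j,\mathrm{CS})\}$$
*subject to $|\mathrm{CS}|\le k$. In the discrete problem $\mathrm{CS}\subseteq\mathcal F$, and in the continuous problem $\mathrm{CS}\subseteq\mathbb R^\ell$.*

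The standard program KM-P is
$$
\begin{aligned}
\min\quad&\sum_{j}w_j\Big(\sum_i c(j,i)x_{ij}+p_jr_j\Big)\\
\text{s.t.}\quad&\sum_i x_{ij}+r_j\ge1,\qquad x_{ij}\le y_i,\qquad \sum_i y_i\le k,\qquad x,y,r\ge0,
\end{aligned}\tag{1}
$$
where $r_j$ is omitted if $p_j=\infty$. We denote its value by $\mathrm{LP}$. Adding facilities, for example by discretizing $\mathbb R^\ell$, can only lower this value.

For unit weights, relax the cardinality constraint with a multiplier $\lambda\ge0$. A vector $\alpha$ is *dual feasible* if $0\le\alpha_j\le p_j$ and $\sum_j[\alpha_j-c(j,i)]^+\le\lambda$ for every facility $i$. A primal-dual algorithm certifies the ratio $\rho$ by finding, for each $\lambda$, a dual feasible $\alpha$ and a set $\mathrm{CS}$ of any size with
$$\operatorname{cost}(\mathrm{CS})\le\rho\Big(\sum_j\alpha_j-\lambda|\mathrm{CS}|\Big).\tag{2}$$
Lemma 1 of Ren et al. (2022) is this inequality with $\rho\approx6.357$.

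**Definition 2.** *A linear relaxation for $(n,m,k)$ is a polytope, in the variables of (1) and any auxiliary variables, to which every $0/1$ solution of (1) with $r=0$ extends. Its size is its number of facets. Its value on an instance is the minimum over the polytope of the objective in (1).*

For points $u_i$, positive weights $\theta_i$ and any point $c$, we often use the variance inequality
$$\sum_i\theta_i\|u_i-c\|^2\ge\frac{\sum_{i<j}\theta_i\theta_j\|u_i-u_j\|^2}{\sum_i\theta_i}.\tag{3}$$

We also need three known results. In the second, a *weighted graph* $G$ on $[\nu]$ has no loops and has nonnegative edge weights of total one. We write $G(\chi)$ for the weight of the cut $\chi\in\{0,1\}^\nu$.

**Fact 1** (Bhattacharyya et al., 2010, Theorem 1). *There is an absolute constant $\epsilon_1>0$ with the following property. Let $f:\mathbb F_2^d\to\mathbb F_2$ have relative distance $\delta$ from the polynomials of degree at most $e$, where $e<d$. Then the sum of $f$ over a uniformly random affine subspace of dimension $e+1$ is nonzero with probability at least $\min\{2^e\delta,\epsilon_1\}$.*

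**Fact 2** (Kothari et al., 2017). *For every $\eta>0$ there is $\kappa>0$ such that the following holds for infinitely many $\nu$. Let a polytope $Q$ contain a point $v_\chi$ for each $\chi\in\{0,1\}^\nu$. Suppose that every weighted graph $G$ on $[\nu]$ has an affine function $\Psi_G$ with $\Psi_G(v_\chi)=G(\chi)$ for all $\chi$, and $\max_Q\Psi_G\le(2-\eta)\max_\chi G(\chi)$. Then $Q$ has at least $2^{\nu^\kappa}$ facets.*

**Fact 3** (Symmetrization and contraction; see Ledoux and Talagrand, 1991). *Let $\beta_u$ be finitely many independent nonnegative variables of mean one, and let $\epsilon_u$ be independent uniform signs, independent of $\beta$. For every bounded set $\mathcal H$ of vectors,*
$$\mathbb E\sup_{h\in\mathcal H}\sum_u(\beta_u-1)[h_u]^+\le2\,\mathbb E\sup_{h\in\mathcal H}\sum_u\epsilon_u\beta_uh_u.$$

Throughout, $t=2^s\ge128$ is an accuracy parameter and $\tau=1+1/(4t)$. The constants in $O(\cdot)$ are absolute.

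## 3. The Sampling Algorithm and the Main Conclusions

We first build a small point set that looks locally like a Hamming space with many coordinates. Let $\Sigma=\mathbb F_2^s$, $Z=\mathbb F_2^d$ and $z=2^d$. A *word* is an element $f\in\Sigma^Z$, and $|f|$ is its number of nonzero coordinates. For $I\subseteq Z$, let $\Sigma^I$ denote the words supported in $I$.

**Lemma 1.** *There is an integer $\varrho=\varrho(t)$ with the following property. For every $d>\varrho$, there are an abelian group $\Omega$ with $|\Omega|\le t^{(d+1)^\varrho}$, a surjective homomorphism $\Phi:\Sigma^Z\to\Omega$, and a Euclidean embedding of $\Omega$ whose squared distances $D(\omega-\omega')$ satisfy:*

*(a) if $|f|\le t$, then $4|f|\le D(\Phi f)\le4\tau|f|$, with equality on the right when $|f|=1$;*

*(b) if $D(\omega)<4t$, then $\omega=\Phi f$ for some $f$ with $|f|\le D(\omega)/4$.*

*Proof.* Choose $\varrho$ so that $\tau(1-2st2^{-\varrho})\ge1$ and $t2^{-\varrho}\le\epsilon_1$. Let $A$ range over the affine subspaces of $Z$ of codimension $\varrho$. Define $(\Phi f)_A=\sum_{p\in A}f(p)$, and let $\Omega$ be the image of $\Phi$.

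The indicator of $A$ is a polynomial of degree at most $\varrho$. So $\Phi f$ is determined by the sums of $f$ against at most $(d+1)^\varrho$ monomials, which bounds $|\Omega|$. Put
$$D(\omega)=4\tau\,2^\varrho\Pr_A[\omega_A\ne0].$$
Replacing each symbol by a scaled standard basis vector realizes $D$ as a squared Euclidean distance.

A random $A$ contains a given point with probability $2^{-\varrho}$, and two given points with probability at most $2^{-2\varrho}$. The sum over $A$ is zero if $A$ misses the support of $f$, and nonzero if $A$ meets it exactly once. Hence
$$4\tau|f|(1-|f|2^{-\varrho})\le D(\Phi f)\le4\tau|f|,$$
with equality on the right for $|f|=1$. This proves (a), even for $|f|\le2st$.

Now let $D(\Phi f)<4t$. Each of the $s$ binary components of $f$ has a nonzero sum over $A$ with probability less than $t2^{-\varrho}$. By Fact 1 with $e=d-\varrho-1$, that component differs in fewer than $2t$ places from a polynomial of degree at most $e$. Such polynomials sum to zero over every $A$. Subtracting them gives a preimage with fewer than $2st$ nonzero coordinates, and the inequality above yields (b). □

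The construction takes a second input, which is needed only for Theorem 2. A *pattern* is a finite set $L$ of labels with a symmetric matrix $W\in[0,|L|]^{L\times L}$ in which every row has average one, and
$$\mathbb E_{a,a'}\,W(a,a')g(a)g(a')\ge(\mathbb E_a\,g(a))^2-1/t\qquad\forall g:L\to[0,1].\tag{4}$$
Here $a,a'$ are independent and uniform. The *trivial pattern* has $|L|=1$ and $W=1$.

---
**Algorithm 1** Sampling

1. Take a pattern $(L,W)$ and a large integer $b\ge|L|^2$. Apply Lemma 1 with the least $d$ such that $z=2^d\ge b^{2t}$.
2. Form a graph $\Gamma$ on $\Omega\times L$. Join $u=(\omega,a)$ to $v=(\omega+\Phi f,a')$ whenever $|f|=1$, with weight $A_{uv}=W(a,a')$, which may be zero. The graph has $M=|\Omega||L|$ vertices, each of weighted degree $\Delta=(t-1)z|L|\le M$.
3. Sample every vertex independently with probability $q=b/\Delta$.
4. Call a sampled vertex $(\omega,a)$ *crowded* if, for some $I\subseteq Z$ with $|I|\le2t-2$, the set $(\omega+\Phi(\Sigma^I))\times L$ contains at least $|I|+1$ other sampled vertices.
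5. Let $V$ consist of the sampled vertices that are not crowded, and put $N=|V|$. Output the induced graph $H$ on $V$, with weights $w_e$ scaled to total one. Place $(\omega,a)$ at the point $\omega$ of the embedding.
---

Let $m_e$ be the midpoint of the edge $e$. For $U\subseteq V$, let $w(U)$ be the weight of the edges inside $U$.

**Lemma 2.** *If $b$ is large enough in terms of $t$, then with positive probability the output has all the following properties.*

- **(P1)** *Adjacent vertices have squared distance $4\tau$. Other pairs of distinct vertices have squared distance at least $8$.*
- **(P2)** *$H$ has no cycle of length at most $t$.*
- **(P3)** *For any $t$ disjoint edges and any point $c$, one of the edges has $\|m_e-c\|^2\ge5-10/t$.*
- **(P4)** *$w(U)\ge(|U|/N)^2-4/t$ for every $U\subseteq V$.*
- **(P5)** *$w_e\le1/(t^3N)$ for every edge, and $N\ge b/2$.*
- **(P6)** *Draw an edge from $w$ and orient it at random. The distribution of its pair of labels is within $\ell_1$-distance $7/t$ of $W/|L|^2$.*

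*Proof.* We treat the geometric properties first and the probabilistic ones afterwards.

**Properties (P1) and (P2).** Taking $I=\emptyset$ in Step 4 shows that distinct vertices of $V$ have distinct first coordinates. So (P1) follows from Lemma 1.

Along a cycle of length $g\le t$, the steps are words of weight one whose sum lies in the kernel of $\Phi$. By Lemma 1(a), this sum is zero. Every coordinate that is used is therefore used at least twice. Thus at most $\lfloor g/2\rfloor\le g-2$ coordinates are used, and the vertices of the cycle are crowded. This proves (P2).

**Property (P3).** Suppose that it fails. Then the $2t$ endpoints have pairwise squared distances below $44$. By Lemma 1(b), their positions can be written as $\omega_1+\Phi f_i$, with $f_1=0$ and $|f_i|\le10$. By Lemma 1(a), their squared distances are at least $4|f_i-f_j|$. In particular, the two words of an edge differ in exactly one coordinate.

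No vertex of $V$ is crowded, so at least $2t-1$ coordinates are nonconstant on these words. Each such coordinate separates at least $2t-1$ pairs of words. At least $t-1$ of them separate the ends of no edge, and each of those separates at least $4(t-1)$ pairs. Hence
$$\sum_{i<j}|f_i-f_j|\ge4(t-1)^2+t(2t-1)\ge6t^2-9t.$$
By (3), the mean squared distance from $c$ to the endpoints is at least $6-9/t$. By the parallelogram law, the mean for the midpoints is at least $6-9/t-\tau\ge5-10/t$. This is a contradiction.

**The size of the sample.** From now on, $o(1)$ refers to $b\to\infty$ with $t$ fixed, uniformly over patterns. Since $|L|q\le b/z$, a sampled vertex is crowded with probability at most
$$\sum_{i=0}^{2t-2}z^i\,(t^ib/z)^{i+1}=o(1).$$
Also $qM\ge b$. So Chebyshev's and Markov's inequalities give $N=(1+o(1))qM$ with probability $1-o(1)$.

Let $Y_{aa'}$ count the ordered adjacent pairs of sampled vertices with labels $(a,a')$. Its mean is $\bar Y=q^2M\Delta/|L|^2$. Only pairs that share a vertex are dependent, so its variance is at most $(2+4b/|L|)\bar Y\le6\bar Y^2|L|/b$. Consequently, with probability $1-o(1)$,
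$$\sum_{a,a'}\frac{W(a,a')}{|L|^2}\Big|\frac{Y_{aa'}}{\bar Y}-1\Big|=o(1).\tag{5}$$

**Edge density in $\Gamma$.** For vertex weights $\beta$ and $g:\Omega\times L\to[0,1]$, put
$$\mu_\beta(g)=\frac1M\sum_u\beta_ug_u,\qquad E_\beta(g)=\frac1{M\Delta}\sum_{u,v}A_{uv}\beta_u\beta_vg_ug_v,$$
where the second sum is over ordered adjacent pairs.

Choose $\omega\in\Omega$ and $p\in Z$ uniformly. Take two independent uniform points of $\omega+\Phi(\Sigma^{\{p\}})$, and give them a pair of labels drawn from $W/|L|^2$. Apply (4) to the average of $g$ over this coset, and then use convexity. The expected product of the two values of $g$ is then at least $\mu_{\mathbf 1}(g)^2-1/t$. The two points coincide with probability $1/t$, and otherwise they form an edge drawn according to its weight. Therefore
$$E_{\mathbf 1}(g)\ge\mu_{\mathbf 1}(g)^2-2/t.$$

**Edge density in the sample.** Let $\beta_u=1/q$ if $u$ is sampled, and $\beta_u=0$ otherwise. Fix in advance a partition $B_1,\dots,B_t$ of $\Omega\times L$ with at most a $1/t$ fraction of the edge weight inside the parts. Let $E'$ denote $E$ with those edges omitted. Let $\beta^i$ equal $\beta$ on $B_1\cup\dots\cup B_i$ and equal one elsewhere. For $\theta\in[0,4]$, define
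$$J_i(\theta)=\min_g\big(E'_{\beta^i}(g)-\theta\mu_{\beta^i}(g)\big).$$
The bound for $\Gamma$ gives $J_0(\theta)\ge-\theta^2/4-3/t$.

Once $g$ is fixed outside $B_i$, the expression being minimized is affine in the values on $B_i$. For $u\in B_i$, put $h_u=\frac2\Delta\sum_{v\notin B_i}A_{uv}\beta^i_vg_v$. The best choice on $B_i$ contributes $-\frac1M\sum_{u\in B_i}\beta_u[\theta-h_u]^+$ to $J_i$. It contributes the same sum without the factors $\beta_u$ to $J_{i-1}$. Hence, for every $\theta$,
$$J_{i-1}(\theta)-J_i(\theta)\le R_i:=\frac1M\sup_{\theta',g}\sum_{u\in B_i}(\beta_u-1)[\theta'-h_u]^+ .$$
Taking $\theta'=0$ shows that $R_i\ge0$.

Apply Fact 3 conditionally on the sample outside $B_i$, and then average over that sample. Since $\mathbb E\beta_u^2=1/q$ and $\sum_uA_{uv}^2\le|L|\Delta$, we get
$$
M\,\mathbb ER_i\le8\,\mathbb E\Big|\sum_{u\in B_i}\epsilon_u\beta_u\Big|+\frac4\Delta\sum_v\mathbb E\Big|\sum_{u\in B_i}\epsilon_u\beta_uA_{uv}\Big|
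\le8\sqrt{\frac Mq}+4M\sqrt{\frac{|L|}b}\le\frac{12M}{b^{1/4}}.
$$
So with probability $1-o(1)$ we have $\sum_iR_i=o(1)$ and $\mu_\beta(\mathbf 1)\le2$. Taking $\theta=2\mu_\beta(g)$ gives
$$E_\beta(g)\ge\mu_\beta(g)^2-3/t-o(1)\qquad\text{for all }g.\tag{6}$$

**Properties (P4)–(P6).** By (5) and (6),
$$1-3/t-o(1)\le E_\beta(\mathbf 1_V)\le E_\beta(\mathbf 1)=1+o(1).$$
Since $w(U)=E_\beta(\mathbf 1_U)/E_\beta(\mathbf 1_V)$, inequality (6) gives (P4). Before scaling, $H$ has total weight at least $Nb/3$, and each edge has weight at most $\sqrt b$. This gives (P5). Finally, deleting the crowded vertices and rescaling each change the label distribution by at most $3/t+o(1)$. So (5) gives (P6). □

Fix an output with these properties. The remaining lemmas also hold for centers in any larger Euclidean space.

The next lemma limits what one center can do for the vertices near it. For $\xi,\theta\in[0,1]$, let
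$$\varphi(\xi)=1-3\xi^2+2\xi^3=6\int_\xi^1x(1-x)\,dx,\qquad\psi(\theta)=1-(1-\theta)^3 .$$
Direct computation gives
$$\varphi(\xi)+\varphi(1-\xi)=1,\qquad\varphi(\xi)=\max_{\theta\in[0,1]}\big(\psi(\theta)-3\theta\xi^2\big),\tag{7}$$
with the maximum attained at $\theta=1-\xi$.

**Lemma 3.** *For a point $c$, let $T=\{u\in V:\|u-c\|<2(1-1/t)\}$. Then $\sum_{u\in T}\varphi(\|u-c\|/2)\le1$.*

*Proof.* Consider at most $t$ vertices $u_1,u_2,\dots$ with weights $\theta_1\ge\theta_2\ge\dots>0$. Put
$$\xi_i=\|u_i-c\|/2,\qquad R=\sum_{i\ge2}\theta_i,\qquad P=\sum_{i\ge2}\theta_i^2,\qquad S=\theta_1+R.$$
By (P2), these vertices induce a forest. Root it so that $u_1$ is a root, and charge each edge to its child. This shows that the sum of $\theta_i\theta_j$ over the edges is at most $\theta_1R$. By (P1) and (3),
$$\sum_i\theta_i\xi_i^2\ge\frac{2\sum_{i<j}\theta_i\theta_j-\theta_1R}{S}=R-\frac PS.\tag{8}$$
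For $t$ vertices of unit weight, (8) shows that some $\xi_i$ is at least $1-1/t$. Hence $|T|<t$.

We may assume $T\neq\emptyset$. Apply (8) to $T$ with $\theta_i=1-\xi_i$. By (7),
$$\sum_i\varphi(\xi_i)=\sum_i\psi(\theta_i)-3\sum_i\theta_i\xi_i^2\le\psi(\theta_1)+\sum_{i\ge2}\theta_i^2\Big(\theta_i-3+\frac3S\Big).\tag{9}$$

**Case 1:** $R\ge1$. Then $3-3/S\ge3\theta_1/(1+\theta_1)\ge\theta_i$ for all $i$. So the right side of (9) is at most $\psi(\theta_1)\le1$.

**Case 2:** $R<1$. The last sum in (9) is at most $[R^2(R-3+3/S)]^+$. If this is zero, we are done. Otherwise put $\xi=R/S$, so that $\theta_1R/S=\theta_1\xi^2+R(1-\xi)^2$. By (7), the right side of (9) is at most
$$\psi(\theta_1)+\psi(R)-\frac{3\theta_1R}{S}\le\varphi(\xi)+\varphi(1-\xi)=1.\qquad\square$$

Next we show that a center seldom serves a midpoint better than it could through an endpoint. Call $e=uv$ *exceptional for $c$* if
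$$\|m_e-c\|^2<1+\min\{\|u-c\|^2,\|v-c\|^2,4\}-9/\sqrt t .$$

**Lemma 4.** *Every point $c$ has at most $2t^2$ exceptional edges.*

*Proof.* By (P3), the exceptional edges contain no matching of size $t$. So fewer than $2t$ vertices cover them.

Suppose that $t$ exceptional edges meet at a vertex $u$, and put $a_e=m_e-u$. By (P1) and (P2), $\|a_e\|^2=\tau$ and $\langle a_e,a_{e'}\rangle\le1/(4t)$ for $e\ne e'$. Thus $\|\sum_ea_e\|^2\le5t/4$.

Since each $e$ is exceptional, $\langle a_e,c-u\rangle>4.5/\sqrt t$ and $\|c-u\|\le\sqrt5+\sqrt\tau<4$. The Cauchy–Schwarz inequality now gives $4.5\sqrt t<4\sqrt{5t/4}$, which is false. □

For a finite set $\mathrm{CS}$ of points, define
$$K(\mathrm{CS})=\sum_ew_e\min\{5,c(m_e,\mathrm{CS})\},\qquad\sigma=|\mathrm{CS}|/N.$$

**Lemma 5.** *We have*
$$K(\mathrm{CS})\ge2-4\big(\sigma-\tfrac12\big)-O(1/t)\qquad\text{if }\mathrm{CS}\subseteq V,\tag{10}$$
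$$K(\mathrm{CS})\ge\tfrac53-\tfrac83\big(\sigma-\tfrac12\big)-O(1/\sqrt t)\qquad\text{for arbitrary }\mathrm{CS}.\tag{11}$$

*Proof.* **Case 1:** $\mathrm{CS}\subseteq V$. A vertex outside an edge $e$ is adjacent to at most one end of $e$. So its squared distance to $m_e$ is at least $(4\tau+8)/2-\tau\ge5$. By (P4),
$$K(\mathrm{CS})\ge1+4w(V\setminus\mathrm{CS})\ge1+4(1-\sigma)^2-16/t.$$
This implies (10), because $1+4(1-\sigma)^2=4-4\sigma+(1-2\sigma)^2$.

**Case 2:** $\mathrm{CS}$ is arbitrary. We may assume $\sigma\le2$, since otherwise (11) is trivial. By Lemma 4 and (P5), the edges that are exceptional for some center have weight at most $4/t$.

Put $\xi_u=\min\{1,\sqrt{c(u,\mathrm{CS})}/2\}$, $U_x=\{u:\xi_u>x\}$ and $\gamma(x)=|U_x|/N$. Up to an additive loss of $O(1/\sqrt t)$, the value $K(\mathrm{CS})$ is at least
$$1+4\sum_{e=uv}w_e\min\{\xi_u,\xi_v\}^2=1+8\int_0^1x\,w(U_x)\,dx\ge1+8\int_0^1x\,\gamma(x)^2dx-\frac{16}t .$$
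Using $\gamma^2\ge2(1-x)\gamma-(1-x)^2$, we obtain
$$1+8\int_0^1x\,\gamma(x)^2dx\ge3-16\int_0^1x(1-x)(1-\gamma(x))\,dx=3-\frac8{3N}\sum_u\varphi(\xi_u).$$

Group the vertices with $\xi_u<1-1/t$ by their nearest center. By Lemma 3, each group contributes at most one to the last sum. Every other vertex contributes at most $3/t^2$. So the sum is at most $|\mathrm{CS}|+3N/t^2$, which proves (11). □

The *double* of $H$ consists of two copies $H_0,H_1$. The second is translated by a vector of length $5$ in a new orthogonal direction, and all edge weights are halved.

**Lemma 6.** *On the double, any set of at most $N$ centers has $K\ge5/3-O(1/\sqrt t)$. If the centers are vertices, then $K\ge2-O(1/t)$.*

*Proof.* A center is within distance $\sqrt5$ of midpoints of at most one copy. If the center is a vertex, this can only be its own copy. Apply Lemma 5 to each copy and average, using $\sigma_0+\sigma_1\le1$. □

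## 4. The Integrality Gaps as Well as Our Main Results

### 4.1 Analysis of the standard program

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are Euclidean instances with unit weights and arbitrarily large $k$ such that the following hold for all penalties $p_j\in[5,\infty]$.*

*(a) Every $\mathrm{CS}\subseteq\mathcal F$ with $|\mathrm{CS}|\le(1+\varepsilon/8)k$ costs at least $(2-\varepsilon)\mathrm{LP}$.*

*(b) Every $\mathrm{CS}\subseteq\mathbb R^\ell$ with $|\mathrm{CS}|\le(1+\varepsilon/8)k$ costs at least $(5/3-\varepsilon)\mathrm{LP}$.*

*(c) If $0<\rho\le2-\varepsilon$, there is a $\lambda$ for which (2) fails for every dual feasible $\alpha$ and every $\mathrm{CS}\subseteq\mathcal F$. If $0<\rho\le5/3-\varepsilon$, the same holds for every finite $\mathrm{CS}\subseteq\mathbb R^\ell$.*

*Proof.* Take the trivial pattern, with $t$ large in terms of $\varepsilon$ and $b$ large in terms of $t$. Let $\mathcal F=V$ and $k=\lceil N/2\rceil$, and put one client at each of the $n$ midpoints. All edges have equal weight, so $\operatorname{cost}(\mathrm{CS})\ge nK(\mathrm{CS})$.

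Open every facility to the extent $1/2$, and split each client between the ends of its edge. This gives $\mathrm{LP}\le\tau n$. Now (a) and (b) follow from Lemma 5.

For (c), let $(\rho_0,\Lambda)$ be $(2,4)$ in the discrete case and $(5/3,8/3)$ in the continuous case. Set $\lambda=\Lambda n/(\rho N)$. Sum the dual constraints over $V$, keeping only the incident clients. This gives $\sum_j\alpha_j\le\tau n+\lambda N/2$. So the right side of (2) is at most
$$n\big(\rho\tau-\Lambda(\sigma-\tfrac12)\big).$$
By Lemma 5, the left side is at least $n\big(\rho_0-\Lambda(\sigma-\frac12)-O(1/\sqrt t)\big)$, which is larger. □

### 4.2 Relaxation size analysis

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and infinitely many triples $(n,m,k)$, with $k\le m\le n$, that have the following property. For every linear relaxation for $(n,m,k)$ of size at most $\exp(2^{(\log n)^\delta})$, there is a Euclidean instance with weighted clients on which*

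- *the relaxation has value at most $1+\varepsilon$;*
- *the discrete optimum is at least $2-\varepsilon$;*
- *the continuous optimum is at least $5/3-\varepsilon$.*

*This holds both without penalties and with all penalties equal to $5$.*

*Proof.* Take $t$ large in terms of $\varepsilon$. Take a large $\nu$ from Fact 2 with $\eta=1/(2t)$. Call a weighted graph $G$ on $[\nu]$ *hard* if its maximum cut is at most $1/2+1/(4t)$.

**Step 1: a pattern for each hard graph.** Round $G$ to a multigraph with $\nu^3$ edges of equal weight, at $\ell_1$-distance at most $1/\nu$ from $G$. Its maximum cut is at most $1/2+1/(2t)$. Let $L$ be its set of $2\nu^3$ half-edges. For half-edges $a,a'$ at vertices $i,i'$, put
$$W(a,a')=\frac{|L|\cdot\#\{\text{edges between }i\text{ and }i'\}}{\deg(i)\deg(i')}.$$
The entries are at most $|L|$, and each row has average one. Under $W/|L|^2$, the pair $(i,i')$ is a uniformly random oriented edge.

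Given $g:L\to[0,1]$, let $\bar g(i)\in[-1,1]$ be the average of $g-\mathbb Eg$ over the half-edges at $i$. Then $\mathbb E\,W(a,a')g(a)g(a')-(\mathbb Eg)^2$ is the average of $\bar g(i)\bar g(i')$ over the edges. Rounding $\bar g$ to independent signs shows that this is at least $1-2(1/2+1/(2t))=-1/t$. So (4) holds.

Let $H$ be given by Lemma 2 with $b=|L|^2$. It has at most $N_0=|L|\,t^{(d+1)^\varrho}$ vertices, and $N_0$ does not depend on $G$. The label of each $u\in V$ determines a vertex $i(u)\in[\nu]$. Projecting the edge weights of $H$ in this way gives a weighted graph $G'$ on $[\nu]$. By (P6), $\|G-G'\|_1\le8/t$.

**Step 2: integer solutions that do not depend on $G$.** A *slot* is a pair $g=(i,h)\in[\nu]\times[N_0]$. We create the following clients and facilities.

- Each slot $g$ has two facilities $(g,0),(g,1)$ and one *anchor* client.
- Each pair of slots $\{g,g'\}$ and each bit $o$ have an *edge client*, a *spare* facility, and an anchor client for that spare.

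Let $k$ be the number of slots plus the number of spares. This fixes $(n,m,k)$, and $k\le m\le n$.

A cut $\chi\in\{0,1\}^\nu$ defines an integer solution. Open all spares, and open $(g,\chi_i)$ for each slot $g=(i,h)$. Assign each anchor to its spare, or to the open facility of its slot. Assign the edge client $(\{g,g'\},o)$ to the first open facility among $(g,o)$, $(g',o)$ and its spare.

**Step 3: an instance $I_G$ for each hard graph.** Give each $u\in V$ its own slot $g(u)$ with first coordinate $i(u)$. Then position the clients and facilities as follows.

- Place $(g(u),o)$ at the copy of $u$ in the part $H_o$ of the double.
- For each edge $e=uv$, place the client $(\{g(u),g(v)\},o)$ at the midpoint of $e$ in $H_o$, with weight $w_e/2$. Place its spare at distance $\sqrt5$ from it, in a new orthogonal direction.
- Give each unused spare its own point, at distance at least $10$ from everything else. Do the same for each unused slot, placing both its facilities at that point.
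- Place the anchors of all spares and all unused slots on their facilities, with weight $2t^2$.

All remaining clients have weight zero.

There are $k-N$ anchors of weight $2t^2$. A solution of cost at most $2$ has a center within distance $1/t$ of each of them. These centers are distinct, and their squared distance to every midpoint is at least $5-O(1/t)$. At most $N$ other centers remain. Moreover, every facility that is not a vertex of the double has squared distance at least $5$ from every midpoint. So Lemma 6 shows that the discrete and continuous optima of $I_G$ are at least $2-\varepsilon$ and $5/3-\varepsilon$.

In the solution defined by $\chi$, a cut edge costs $\tau$ in both copies. An uncut edge costs $\tau$ in one copy and $5$ in the other. The objective $\operatorname{val}_G$ of $I_G$ therefore takes the value
$$\tau+\frac{5-\tau}2\big(1-G'(\chi)\big).\tag{12}$$

**Step 4: reduction to maximum cut.** Suppose that a relaxation $\mathcal P$ has value greater than $1+\varepsilon$ on every $I_G$. Let $Q=\mathcal P\times[0,1]^{\binom\nu2}$, with extra coordinates $\zeta_{ii'}$. Let $v_\chi$ consist of an extension of the solution in Step 2, together with the cut vector of $\chi$.

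If $G$ is not hard, put $\Psi_G=\sum G_{ii'}\zeta_{ii'}$, which is at most one on $Q$. If $G$ is hard, put
$$\Psi_G=1-\frac{2(\operatorname{val}_G-\tau)}{5-\tau}+\sum(G_{ii'}-G'_{ii'})\zeta_{ii'}.$$
By (12), $\Psi_G(v_\chi)=G(\chi)$. By our supposition, $\Psi_G\le1-\varepsilon/2+O(1/t)\le1-\varepsilon/4$ on $Q$.

Every graph has a cut of weight at least $1/2$. So in both cases $\max_Q\Psi_G\le(2-\eta)\max_\chi G(\chi)$. By Fact 2, $\mathcal P$ has size at least $2^{\nu^\kappa}-\nu^2$.

Finally, $d=O(t\log\nu)$ and $n=O(\nu^2N_0^2)$, so $\log n\le(\log\nu)^{\varrho+1}$ for large $\nu$. The theorem follows with $\delta=1/(\varrho+2)$. □

### 4.3 Approximation ratio analysis for matched solutions

Consider unit weights. Call a solution of (1) *matched* if it has the following form:

- it opens $2k$ facilities to the extent $1/2$ each and pays no penalty;
- it splits every client equally between two of these facilities;
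- the resulting multigraph, whose edges are the clients, is an edge-disjoint union of perfect matchings.

Let $C_u$ be the set of clients incident to the facility $u$, and let $\bar u$ be their centroid. Rounding by pairing facilities is a familiar device (Charikar and Li, 2012).

---
**Algorithm 2** Rounding

1. Choose one of the perfect matchings uniformly. Let $\pi(u)$ be the partner of $u$.
2. In the discrete problem, open a uniformly random facility of each pair, independently.
3. In the continuous problem, open a uniformly random point of the segment from $\bar u$ to $\overline{\pi(u)}$ for each pair, independently.
---

**Theorem 3.** *Given a matched solution of value $\mathrm{VAL}$ and its decomposition into matchings, Algorithm 2 opens $k$ centers. Its expected cost is at most $2\,\mathrm{VAL}$ in the discrete problem and at most $\frac53\mathrm{VAL}$ in the continuous problem. Neither constant can be lowered for matched solutions, by any rounding.*

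*Proof.* Note that $\mathrm{VAL}=\frac12\sum_u\sum_{j\in C_u}\|j-u\|^2$. Also, $\pi(u)$ is distributed as the other end of a uniformly random client of $C_u$.

**The continuous problem.** Moving each $u$ to $\bar u$ does not increase $\mathrm{VAL}$, so assume $u=\bar u$. Write the center of its pair as $c_u=u+\xi_u(\pi(u)-u)$. Here $\xi_u$ is uniform on $[0,1]$, and $\xi_{\pi(u)}=1-\xi_u$.

Consider a client $j=uv$. If $u,v$ are not partners, assign $j$ to $c_u$ when $\xi_u<\xi_v$, and to $c_v$ otherwise. Given the matching and $\xi_u$, it uses $c_u$ with probability $1-\xi_u$. If $u,v$ are partners, then $c_u=c_v$, and we split the cost of $j$ in the proportions $1-\xi_u$ and $1-\xi_v$.

Since $u$ is the centroid of $C_u$, the expected cost is at most
$$\sum_u\mathbb E\Big[(1-\xi_u)\sum_{j\in C_u}\|j-c_u\|^2\Big]=\mathrm{VAL}+\frac1{12}\sum_u|C_u|\,\mathbb E\|\pi(u)-u\|^2=\mathrm{VAL}+\frac16\sum_{j=uv}\|u-v\|^2 .$$
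As $\|u-v\|^2\le2\|j-u\|^2+2\|j-v\|^2$, this is at most $\frac53\mathrm{VAL}$.

**The discrete problem.** Let each client select a uniformly random open end. If neither end is open, it selects a random end and uses that end's partner. If its ends $u,v$ are not partners, it selects $u$ with probability $3/4$ when $u$ is open, and $1/4$ when $u$ is closed. If they are partners, we split its cost in the same proportions. The expected cost is therefore at most
$$\frac34\mathrm{VAL}+\frac18\sum_u\sum_{j\in C_u}\mathbb E\|j-\pi(u)\|^2 .\tag{13}$$

For $j=uv$, put $e_j=(u+v)/2-j$. Let $a_u$ and $\bar e_u$ be the averages of $j-u$ and $e_j$ over $C_u$. Then $\mathbb E(\pi(u)-u)=2a_u+2\bar e_u$. When we expand $\|(j-u)-(\pi(u)-u)\|^2$, the cross term has average
$$-4\langle a_u,a_u+\bar e_u\rangle\le\|\bar e_u\|^2\le\frac1{|C_u|}\sum_{j\in C_u}\|e_j\|^2.$$
So the double sum in (13) is at most $2\,\mathrm{VAL}+2\sum_{j=uv}(\|u-v\|^2+\|e_j\|^2)$. Since $\mathrm{VAL}=\sum_{j=uv}(\|u-v\|^2/4+\|e_j\|^2)$, this is at most $10\,\mathrm{VAL}$. Hence (13) is at most $2\,\mathrm{VAL}$.

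**Tightness.** Take $H$ from the trivial pattern. By (P5), its average degree $\bar d$ is at least $2t^3$. Independent rounding and convexity extend (P4) to all $g:V\to[0,1]$, in the form
$$\sum_{e=uv}w_eg_ug_v\ge\Big(\frac1N\sum_ug_u\Big)^2-\frac4t.$$
Substituting $g_u=\frac12+t^{-1/2}\operatorname{sign}(\bar d-\deg u)$ gives $\sum_u|\deg u-\bar d|\le5N\bar d/\sqrt t$. So deleting an $O(1/\sqrt t)$ fraction of the edges leaves maximum degree at most $\lceil\bar d\rceil$. By Vizing's theorem, the remaining edges can be properly colored with $\lceil\bar d\rceil+1$ colors.

Take the double. For each $u$ and each color missing at $u$, join the two copies of $u$ by an edge of that color. Every color class is now a perfect matching. The new edges form an $O(1/\sqrt t)$ fraction of all edges, and each has length $5$.

Put a client at every midpoint, let the facilities be the vertices, and set $k=N$. The matched solution costs $1+O(1/\sqrt t)$ per client. By Lemma 6, the two optima are at least $2-O(1/\sqrt t)$ and $5/3-O(1/\sqrt t)$ per client. □

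## 5. Discussion

We have shown that the certificate (2) cannot hold on all Euclidean instances with $\rho<2$. Even if centers may be placed anywhere, it cannot hold with $\rho<5/3$. For weighted clients, adding quasi-polynomially many constraints that are independent of the distances and weights does not remove these gaps.

We conjecture that $2$ and $5/3$ are the exact gaps of the Lagrangian relaxation without penalties, where in the continuous case all centroids are included among the facilities. Theorem 3 supports this only for matched solutions.

Our theorems concern ratios certified against a linear program, and they are not NP-hardness results. In particular, Theorem 2 does not cover constraints derived from the distances. The obstruction it uses is the linear programming gap for maximum cut, which semidefinite programming overcomes. This suggests semidefinite relaxations as a route to ratios below $2$ and $5/3$.
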